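# Learning Confounded Causal Models of Bounded Treewidth in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a causal graph that makes inference tractable also makes estimation tractable. Darwiche proposed compiling a causal graph into an arithmetic circuit, fitting the circuit to observational data and reading causal effects off the result, but left the fitting step open. We show that the answer depends on noise. Suppose the graph has bounded degree and treewidth, and every mechanism produces each of its values with at least some constant probability, however small. Then every conditional distribution over the observed variables can be learned from samples in polynomial time, as can back-door, front-door and Tian–Pearl causal effects. The confounders may have arbitrary domains and may link all variables, and no rank or genericity condition is needed. For confounders of bounded cardinality we also find circuit parameters, in quasi-polynomial time. These parameters answer every query that any method could estimate from polynomially many samples. In contrast, when the noise is only $1/n$, estimating a back-door effect on such graphs is as hard as learning noisy parities.

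## 1 Introduction

A causal graph can be compiled into an arithmetic circuit that computes associational and interventional probabilities in time linear in its size [1]. The size of this circuit is governed by treewidth, or by the smaller causal treewidth [2, 3], and similar bounds hold for counterfactuals [4]. The circuit must first be fitted to data. Darwiche [1] suggested gradient descent and EM, noting that their efficacy on finite data remained to be investigated. Later work found EM effective in experiments [5], without a guarantee on the time needed to reach a good fit.

The polynomial-time guarantees that we know of restrict the hidden variables. Those for causal effects [6, 7] require confounded components of bounded size. Those for latent trees require two hidden states [8, 9], or transition and emission matrices that are far from singular [10, 11]. Singular hidden Markov models encode noisy parities [10], and the recent algorithms that handle them need conditional samples [12, 13], which observational data do not supply. A rank condition is hard to defend in causal inference, where one does not even know the domain of a confounder.

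We show that noise in the mechanisms can replace these restrictions. On a chain this is expected, since noise makes distant observations irrelevant and a short window suffices; see also [14]. On a tree, distant observations can remain essential. Our main observation is that information survives a long noisy route only when several branches carry it redundantly, and that this redundancy is visible in the data. We begin with definitions, then state the results and their causal consequences, and finally develop the algorithm.

## 2 Causal Models and Noise

Uppercase letters are variables, lowercase letters are their values, and boldface marks sets. Total variation distance is written $\mathrm{TV}$.

**Definition 1.** A *causal graph* $G$ is a directed acyclic graph whose $n$ nodes are *endogenous variables* $\mathbf V$ and *confounders* $\mathbf U$. In a *model* on $G$, the confounders are independent, unobserved roots with values in arbitrary standard Borel spaces. Each endogenous variable has at most $d$ values. It is determined by its parents and by a private exogenous variable, which we do not draw. Averaging over the private variable gives a *table* $\Pr(v\mid\mathbf p)$, where $\mathbf p$ instantiates all parents, including confounders. The model is *$\alpha$-noisy* if every entry of every such table is at least $\alpha$.

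A *c-component* is a maximal set of endogenous variables linked by shared confounders. We write $\Pr(\mathbf y_t)$ for the probability of $\mathbf y$ after an intervention sets the treatment $T$ to $t$ [15].

The graph is known and the model is not. We treat $d$, the maximum degree $\Delta$ of $G$, the treewidth $w$ of its moral graph and, except in Theorem 3, the noise $\alpha>0$ as constants. The letter $C$ denotes numbers that depend only on these constants. Noise has two immediate consequences.

- **(N1)** Every instantiation of $k$ endogenous variables has probability at least $\alpha^k$.
- **(N2)** Changing the value of one endogenous variable changes a product of distinct tables by a factor of at most $\alpha^{-(\Delta+1)}$. The same therefore holds for every marginal probability.

For an example, take a complete binary tree with an extra edge above the root, and place a uniform sign, a confounder, on each edge. Each internal node reports the products of the sign above it with each of the two signs below it. Each leaf reports the sign above it, and a variable $Y$ reports the top sign. Every report is flipped with probability $\alpha$. This graph has bounded degree and treewidth, and a single c-component.

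The reports of the internal nodes alone are independent of $Y$. However, multiplying the reports along a path down to a leaf gives a weak estimate of the top sign. If $2(1-2\alpha)^2>1$, the majority of these estimates stays correlated with $Y$ at every depth [16]. Noise therefore does not make the learning problem local.

## 3 Causal Inference Using Samples

**Learning Conditionals.** Our main result is the following.

**Theorem 1.** *Let $Y$ be an endogenous variable and $\mathbf Z$ any set of other endogenous variables. There is an algorithm that takes $G$ and independent samples of $(Y,\mathbf Z)$ from an $\alpha$-noisy model, runs in time polynomial in $n$, $1/\epsilon$ and $1/\delta$, and outputs a polynomial-time procedure $\widehat{\Pr}(Y\mid\mathbf z)$. With probability at least $1-\delta$,*

$$\sum_{\mathbf z}\Pr(\mathbf z)\,\mathrm{TV}\big(\Pr(Y\mid \mathbf z),\widehat{\Pr}(Y\mid\mathbf z)\big)\le\epsilon .$$

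The algorithm reads only $Y$ and $\mathbf Z$, so other endogenous variables may be hidden. In particular, it learns latent tree models with known topology, bounded degree, bounded state spaces and tables bounded below, whether or not those tables are singular.

**Causal Effects.** Theorem 1 makes the classical identification formulas effective, even when their sums have exponentially many terms.

**Corollary 1.** *In polynomial time, and with probability at least $1-\delta$, one can learn the following to within total variation $\epsilon$.*

*(a) The distribution $\Pr(\mathbf V)$, in a form that can be evaluated and sampled one variable at a time in any prescribed order.*

*(b) A sampler for $\Pr(\mathbf Y_t)$, provided that a back-door or front-door set of any size is given, or that no child of $T$ lies in the c-component of $T$.*

*Proof.* Consider a sampler that draws variables one at a time from observational conditionals. By coupling, replacing these conditionals with learned ones changes the output law by at most the sum of their expected errors along a run of the exact sampler. Suppose the argument of each conditional has a law bounded by $C$ times its observational law. Then it suffices to run Theorem 1 with accuracy $\epsilon/(Cn)$. This proves (a).

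The back-door sampler has law $\Pr(\mathbf z)\Pr(\mathbf y\mid t,\mathbf z)$, and the front-door sampler has law $\Pr(\mathbf z\mid t)\Pr(t')\Pr(\mathbf y\mid t',\mathbf z)$ [15]. Both meet the requirement, since (N2) gives $\Pr(t\mid\mathbf z)\ge1/C$ and $\Pr(\mathbf z\mid t)\le C\Pr(\mathbf z\mid t')$.

For the last case, order the variables topologically and let $\mathbf W=\mathbf V\setminus\{T\}$. Let $Q_1$ be the product of the conditionals $\Pr(v_j\mid v_1,\dots,v_{j-1})$ over the c-component of $T$, and let $Q_2$ be the product of the remaining ones. Tian and Pearl [17] show that

$$\Pr(\mathbf w_t)=\sum_{t'}Q_1(t',\mathbf w)\,Q_2(t,\mathbf w),$$

and that each $Q_i$ is the expectation, over the confounders, of the product of the tables of its variables. The summand is the law of a sequential sampler for $(t',\mathbf w)$. By (N2) it is at most $C\Pr(t',\mathbf w)$ and at most $C\Pr(t,\mathbf w)$, as required. ∎

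Results of this form were known for c-components of bounded size [6, 7]. Those results allow any treewidth and need only observational positivity. Corollary 1 places no limit on the c-components.

**Circuit Parameters.** The method of [1] fixes the cardinalities of the confounders and asks for parameters $\theta$, namely the tables and the confounder distributions.

**Theorem 2.** *Suppose each confounder has a known number of values, at most $d$. Using polynomially many samples and time $\exp(\log^{O(1)}(n/\epsilon\delta))$, one can find parameters $\hat\theta$ of an $\alpha$-noisy model on $G$ with these cardinalities such that $\mathrm{TV}(\Pr_{\hat\theta}(\mathbf V),\Pr(\mathbf V))\le\epsilon$ with probability at least $1-\delta$.*

Plugging $\hat\theta$ into the circuit then competes with every estimator, on every query.

**Corollary 2.** *Let $\Psi(\theta)$ be any real-valued query on this class of models. Suppose some estimator, with unlimited computation and $m$ samples, is within $\epsilon$ of $\Psi(\theta)$ with probability at least $2/3$ for every $\theta$. Then Theorem 2, run with accuracy $1/(4m)$, gives $|\Psi(\hat\theta)-\Psi(\theta)|\le2\epsilon$ with probability at least $1-\delta$.*

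*Proof.* The laws of $m$ fresh samples under $\theta$ and $\hat\theta$ are within $1/4$. Under $\theta$, the estimator is therefore within $\epsilon$ of $\Psi(\hat\theta)$ with probability at least $5/12$. Since $5/12+2/3>1$, some output is within $\epsilon$ of both values. ∎

**The Need for Noise.** A small circuit, identifiability and observational positivity are together insufficient. For $s\in\{0,1\}^m$ and $\mathbf z\in\{\pm1\}^m$, let $\chi_s(\mathbf z)=\prod_j z_j^{s_j}$. The *noisy parity assumption* [18] concerns examples $(\mathbf z,\ell)$ with $\mathbf z$ uniform. It says that no polynomial-time algorithm distinguishes uniform labels from labels $\chi_s(\mathbf z)$ flipped with probability $1/4$, for a random secret $s$. The next result adapts the encoding of parities used in [10].

**Theorem 3.** *There are causal graphs on $n$ binary variables, of degree at most $5$ and treewidth at most $8$, in which the effect of $T$ on $Y$ has a back-door set and the following holds under the noisy parity assumption. No polynomial-time algorithm estimates $\Pr(y_t)$ to within $0.01$ with probability $2/3$. This is so even if the model is $(1/n)$-noisy and $\Pr(\mathbf V)$ is within a factor $2$ of uniform.*

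*Proof.* All variables are signs and $n=5m+2$. Take uniform endogenous variables $Z_1,\dots,Z_m$ and uniform confounders $U_j,U'_j$. Put

$$A_j=U_j\,(A_{j-1}U_{j-1})\,Z_j^{s_j},\qquad B_j=U'_j\,(B_{j-1}U'_{j-1})\,Z_j^{s_j},$$

omitting the brackets for $j=1$, and let each of these mechanisms flip its output with probability $1/n$. The parents of $T$ are $A_m,U_m$, and those of $Y$ are $B_m,U'_m,T$. The bounds on degree and treewidth follow from the layering by $j$. The set $\mathbf Z$ blocks all back-door paths.

Each of $A_mU_m$ and $B_mU'_m$ equals $\chi_s(\mathbf Z)$ times an independent sign of mean $(1-2/n)^m\ge1/2$. By adding further noise at $T$ and $Y$, we obtain a *confounded* model with $T=\chi_s(\mathbf Z)e_1$ and $Y=\chi_s(\mathbf Z)e_2$. Here $e_1,e_2$ are independent signs of mean $1/4$. In the *causal* model, $T$ is instead a fresh uniform sign and $Y=Te_3$, where $e_3$ has mean $1/16$.

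In both models the $A_j$ and $B_j$ are jointly uniform and independent of $(\mathbf Z,T,Y)$. Both satisfy the stated conditions. For $y=t=1$, the effect $\Pr(y_t)$ is $1/2$ in the first model, provided $s\neq0$, and $17/32$ in the second.

Given an example $(\mathbf z,\ell)$, draw signs $f_1,f_2$ with probability $\frac14\left(1+\frac{f_1}2+\frac{f_2}2+\frac{f_1f_2}{16}\right)$. Set $T=\ell f_1$ and $Y=\ell f_2$, and draw the $A_j,B_j$ uniformly. If $\ell=\chi_s(\mathbf z)e$ with $e$ of mean $1/2$, then $ef_1$ and $ef_2$ have means $1/4$ and their product has mean $1/16$. They are thus independent, and we have sampled the confounded model. If $\ell$ is uniform, we have sampled the causal model. An estimate within $0.01$ distinguishes the two cases. ∎

**The Learning Process.** We prove Theorem 1 in Sections 4–6 and Theorem 2 in Section 7. The algorithm follows variable elimination from the leaves of a tree to its root. It cannot compute the messages, because they are not identifiable. It instead maintains short lists of functions whose spans nearly contain them. This resembles the viable sets used for quantum spin chains in [19]. The lists are kept short by Lemma 2 below, combined with Smolyak's sparse tensor products [20].

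## 4 Messages on a Tree

A *tree-partition* splits the vertices of a graph into bags, indexed by a tree, so that every edge lies within a bag or joins adjacent bags. A graph of treewidth $w$ and degree $\Delta'$ has one with bags of size $O(w\Delta')$ [21]. If bags of size $k$ are possible, bags of size $O(k^7)$ can be found in polynomial time [22].

Apply this to the moral graph of $G$, obtaining bags of size at most a constant $B$. Delete empty bags and tree edges that carry no graph edge, and join the resulting components along a path. The tree now has bounded degree.

Let $H_v$, the *state* of node $v$, list the values of all variables in its bag. Each family of $G$ is a clique of the moral graph, so it lies in one bag or in two adjacent bags. The joint law therefore has the form

$$\prod_v\pi_v(dh_v)\prod_{\text{edges }uv}\psi_{uv}(h_u,h_v),\qquad \alpha^{2B}\le\psi_{uv}\le1, \tag{1}$$

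for finite measures $\pi_v$. Conditional laws are always the versions given by (1). Put $\beta=\alpha^{4B}$.

**Lemma 1.** *Condition on any instantiation of some endogenous variables, possibly none. The states still form a Markov tree. If $S$ and $S'$ list the states on the two sides of an edge, then:*

*(a) the law of $S'$ given $S$ has density in $[\beta,1/\beta]$ with respect to the law of $S'$;*

*(b) $\operatorname{Var}\mathbb E[f(S')\mid S]\le(1-\beta)\operatorname{Var}f(S')$ for every bounded $f$.*

*Proof.* Conditioning changes only the measures $\pi_v$. The law of $(S,S')$ is proportional to $\psi\,d\nu\,d\nu'$, where $\nu,\nu'$ are probability measures and $\psi$ is the factor on the edge. The density in (a) is

$$\frac{\psi\,\iint\psi\,d\nu\,d\nu'}{\int\psi\,d\nu\,\int\psi\,d\nu'},$$

and all four terms lie in $[\sqrt\beta,1]$.

By (a), the joint law is $\beta$ times the product of its marginals plus $1-\beta$ times another coupling of those marginals. For $f$ of mean zero, only the second part contributes to $\mathbb E[f(S')\mid S]$. This gives (b). ∎

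**Reducing the Depth.** Root the tree at the bag of $Y$. Let $v$ be a node at depth $r$, and condition on any observations outside its subtree. By Lemma 1(a), each step of the Markov chain from $v$ to the root contracts total variation by $1-\beta$. The observations in the subtree of $v$ therefore change the law of $Y$ by at most $(1-\beta)^r$.

Removing the subtrees at depth $r$ one at a time changes $\Pr(Y\mid\mathbf z)$ by at most $n(1-\beta)^r$. Integrating out their states preserves (1). At a cost of $\epsilon/2$, we may thus assume that the tree has depth $O(\log(n/\epsilon))$. It may still have on the order of $n$ nodes.

For a non-root node $v$, let $X_v$ list the variables of $\mathbf Z$ in its subtree, and let $H_v^+$ be the state of its parent.

**Definition 2.** The *messages* of $v$ are the functions

$$\phi_v^h(x)=\frac{\Pr(X_v=x\mid H_v^+=h)}{\Pr(X_v=x)}\in[\beta,1/\beta].$$

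A *dictionary* for $v$ is a finite list of functions of $x$. Its *error* is the supremum over $h$ of the distance from $\phi_v^h$ to the span of the list. Distance is measured in $L^2(X_v)$ under the true law.

## 5 Messages with Noisy Mechanisms

Fix a constant $L\ge1$ so large that

$$\lambda:=\beta^{-7}(1-\beta)^{L-1}\le\beta^4/1024 .$$

The *window* of $v$ consists of the nodes at distance less than $L$ below $v$, including $v$. Let $v_1,\dots,v_b$ be the nodes at distance exactly $L$ below $v$, so $b\le C$. We abbreviate $X_{v_i},H^+_{v_i},\phi_{v_i}$ to $X_i,H_i^+,\phi_i$.

Let $X_0$ list the observations in the window. It has at most $C$ values, each of probability at least $1/C$ by (N1). We write values of $X_v$ as $x=(x_0,\dots,x_b)$, and $x_{-i}$ omits coordinate $i$.

Let $P$ be the law of $X_v$, and let $Q$ be the product of the laws of $X_0,\dots,X_b$. Unmarked norms of functions are taken in $L^2(Q)$, while $\|\cdot\|_P$ is taken in $L^2(P)$. Define

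$$D=P/Q,\qquad N^h=\Pr(\,\cdot\mid H_v^+=h)/Q,\qquad\text{so that}\quad\phi_v^h=N^h/D.$$

The function $D$ records the dependence among the branches, and involves only observable quantities. Since $X_1,\dots,X_b$ are independent given the states in the window,

$$\begin{aligned}
D(x)&=\mathbb E\Big[\prod_{i=1}^b\phi_i^{H_i^+}(x_i)\;\Big|\;x_0\Big],\\
N^h(x)&=\frac{\Pr(x_0\mid h)}{\Pr(x_0)}\;\mathbb E\Big[\prod_{i=1}^b\phi_i^{H_i^+}(x_i)\;\Big|\;x_0,h\Big].
\end{aligned}\tag{2}$$

In particular, $\beta^b\le D\le C$ and $0\le N^h\le C$. A linear operator $B_i$ on $L^2(X_i)$ acts on functions of $x$ through coordinate $i$. By (2) and the triangle inequality,

$$\|B_1\cdots B_bD\|,\ \ \|B_1\cdots B_bN^h\|\ \le\ \beta^{-1}\prod_{i=1}^b\sup_{h'}\|B_i\phi_i^{h'}\|. \tag{3}$$

The next lemma says that the part of the incoming messages that our dictionaries miss is damped by the window, unless it shows up in $D$. The damping factor $\lambda$ does not grow with the number of branches.

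**Lemma 2.** *Suppose each $v_i$ has a dictionary of error at most $\tau$. Let $\Pi_i$ be the orthogonal projection onto its span, and let $R_i=I-\Pi_i$. Then for every $h$,*

$$\sum_i\big\|(R_iN^h)/D\big\|_P^2\ \le\ \lambda\tau^2+C\sum_i\|R_iD\|^2+C\sum_{i\ne j}\|R_iR_jD\| .$$

*Proof.* Fix $x$, and write $\mathbb E_x$ for expectation over the states given $X_v=x$. Define random vectors in $L^2(X_i)$ by

$$\xi_i=\frac{R_i\phi_i^{H_i^+}}{\phi_i^{H_i^+}(x_i)}.$$

The denominator is a scalar, so $\|\xi_i\|\le\tau/\beta$. Conditioning on $x_1,\dots,x_b$ reweights the states by the product in (2). Hence

$$\begin{aligned}
(R_iN^h)(\cdot,x_{-i})&=N^h(x)\,\mathbb E_x[\xi_i\mid h],\\
(R_iD)(\cdot,x_{-i})&=D(x)\,\mathbb E_x\xi_i,\\
(R_iR_jD)(\cdot,\cdot,x_{-ij})&=D(x)\,\mathbb E_x[\xi_i\otimes\xi_j].
\end{aligned}\tag{4}$$

Take vectors $a_i\in L^2(X_i)$ with $\sum_i\|a_i\|^2=1$, and put $s_i=\langle a_i,\xi_i\rangle$. For a window node $u$, let $S_u$ be the sum of the $s_i$ with $v_i$ below $u$. Let $\sigma(u)=\operatorname{Var}_x\mathbb E_x[S_u\mid H_u]$.

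On the last level of the window, $S_u$ is a function of $H_u$, so $\sigma(u)=\operatorname{Var}_xS_u$. Higher up, the subtrees of distinct children $c,c'$ of $u$ are independent given $H_u$. Lemma 1(b) then gives

$$\sigma(u)\le(1-\beta)\sum_c\sigma(c)+\sum_{c\ne c'}\operatorname{Cov}_x(S_c,S_{c'}).$$

When we unroll this recursion, each ordered pair $i\neq j$ appears once, at the lowest common ancestor of $v_i$ and $v_j$. Since $\sum_i\operatorname{Var}_xs_i\le\tau^2/\beta^2$,

$$\sigma(v)\le(1-\beta)^{L-1}\frac{\tau^2}{\beta^2}+\sum_{i\ne j}\Big(\|\mathbb E_x[\xi_i\otimes\xi_j]\|+\|\mathbb E_x\xi_i\|\,\|\mathbb E_x\xi_j\|\Big).$$

Jensen's inequality and Lemma 1(a), applied to the edge above $v$, give

$$\mathbb E_x[S_v\mid h]^2\le\beta^{-1}\big(\sigma(v)+(\mathbb E_xS_v)^2\big).$$

Maximizing over the vectors $a_i$ yields

$$\sum_i\|\mathbb E_x[\xi_i\mid h]\|^2\le\beta^4\lambda\tau^2+C\sum_i\|\mathbb E_x\xi_i\|^2+C\sum_{i\ne j}\|\mathbb E_x[\xi_i\otimes\xi_j]\|. \tag{5}$$

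By (2), changing $x_i$ changes $D$ by a factor of at most $\beta^{-2}$. Also $N^h\le D/\beta$. The first line of (4) therefore gives

$$\big\|(R_iN^h)/D\big\|_P^2\le\beta^{-2}\,\mathbb E_{x\sim Q}\frac{\|(R_iN^h)(\cdot,x_{-i})\|^2}{D(x)}\le\beta^{-4}\,\mathbb E_{x\sim P}\|\mathbb E_x[\xi_i\mid h]\|^2 .$$

Now average (5) over $x\sim P$. By (4), the average of $\|\mathbb E_x\xi_i\|^2$ is at most $C\|R_iD\|^2$, and that of $\|\mathbb E_x[\xi_i\otimes\xi_j]\|$ is at most $\|R_iR_jD\|$. ∎

## 6 Compiling Data Into Dictionaries

We count arithmetic operations, and treat matrix square roots and singular value decompositions as polynomial-time primitives. Every estimate uses fresh samples.

**Estimating Dependence.** We first estimate $D$ and extract its leading directions.

**Lemma 3.** *Suppose each $v_i$ has a dictionary with at most $M$ functions and error at most $\tau\le1$. With probability at least $1-\delta$, using $\mathrm{poly}(M,1/\tau,1/\delta)$ operations and dictionary evaluations, we can construct the following.*

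*(a) A function $\tilde D$ with $\|\tilde D-A_1\cdots A_bD\|\le\tau^3$, for some linear operators $A_i$ satisfying $\|A_i\phi_i^h-\phi_i^h\|\le2\tau$ for all $h$. In particular, $\|\tilde D-D\|\le C\tau$.*

*(b) For each $i\ge1$, a finite expansion $\tilde D=\sum_l f_{il}(x_i)\,g_{il}(x_{-i})$. It satisfies $\sum_l\|f_{il}\|^2\le C$ and $\|\sum_lc_lg_{il}\|\le|c|$ for all vectors $c$. For every $r\ge1$, the terms with $l>r$ sum to a function of norm at most $C/\sqrt r$.*

*Proof.* We first make the dictionaries bounded. Fix $i$, and let $g(x_i)\in\mathbb R^M$ be the vector of dictionary values. Draw $m$ samples $x_i^s$ and form $\Gamma=\sum_sg(x_i^s)g(x_i^s)^\top$, with pseudoinverse $\Gamma^\dagger$. Call $x_i$ *covered* if $g(x_i)$ is in the range of $\Gamma$ and $g(x_i)^\top\Gamma^\dagger g(x_i)\le1$. Put $e_i=(\Gamma^\dagger)^{1/2}g$ on covered points and $e_i=0$ elsewhere. Thus $|e_i|\le1$.

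Among $m+1$ points the leverage scores sum to at most $M$, and a point not covered by the others has leverage above $1/2$. By exchangeability and Markov's inequality, the uncovered set has probability at most $2M/(\delta m)$, except with probability $\delta$.

Apply Markov's inequality also to the sum of squares of an orthonormal basis of the span. Except with probability $\delta$, every $f$ in the span then satisfies $\sum_sf(x_i^s)^2\le(mM/\delta)\|f\|^2$.

Let $a^\top g$ be the projection of $\phi_i^h$ onto the span. On covered points it equals $c^\top e_i$ with $c=\Gamma^{1/2}a$. Therefore, for every $h$,

$$\|\phi_i^h-c^\top e_i\|^2\le\tau^2+\frac{2M}{\delta m\beta^2},\qquad|c|^2\le\frac{mM}{\delta\beta^2}.$$

Choose a polynomial $m$ that makes the first bound at most $2\tau^2$. Then choose an inverse polynomial $\mu$ that ensures $\mu|c|^2\le\tau^2$. With $\Sigma_i=\mathbb E[e_ie_i^\top]$, define

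$$A_if=e_i^\top(\Sigma_i+\mu I)^{-1}\,\mathbb E[e_if].$$

This is the function $c^\top e_i$ minimizing $\|f-c^\top e_i\|^2+\mu|c|^2$. Hence $\|A_i\phi_i^h-\phi_i^h\|^2\le3\tau^2$.

Let $e_0$ be the indicator vector of $x_0$, with second-moment matrix $\Sigma_0$. Since $DQ=P$, we have $A_1\cdots A_bD=\langle\Theta,e_0\otimes\dots\otimes e_b\rangle$, where

$$\Theta=\Big(\Sigma_0^{-1}\otimes\bigotimes_{i\ge1}(\Sigma_i+\mu I)^{-1}\Big)\,\mathbb E_P[e_0\otimes\dots\otimes e_b].$$

This involves polynomially many means of bounded observable quantities, and inverses of polynomial norm. Sampling thus gives an estimate $\tilde\Theta$ of any inverse-polynomial accuracy, which defines $\tilde D$. The last claim of (a) follows from (3) and the identity

$$D-A_1\cdots A_bD=\sum_lA_1\cdots A_{l-1}(I-A_l)D. \tag{6}$$

For (b), put $e'=\bigotimes_{j\ne i}e_j$ and $\Sigma'=\bigotimes_{j\ne i}\Sigma_j$, and view $\Theta$ as a matrix whose rows correspond to $e_i$. By (2), $A_1\cdots A_bD$ is a sum of at most $C$ averages of products $f(x_i)g(x_{-i})$ with $\|f\|\|g\|\le C$. Hence $\Sigma_i^{1/2}\Theta\,\Sigma'^{1/2}$ has trace norm at most $C$.

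Estimate $\Sigma_i$ and $\Sigma'$ and add small multiples of $I$, obtaining positive definite matrices $\hat\Sigma_i\succeq\Sigma_i$ and $\hat\Sigma'\succeq\Sigma'$. With sufficient inverse-polynomial accuracy, $\hat\Sigma_i^{1/2}\tilde\Theta\,\hat\Sigma'^{1/2}$ also has trace norm at most $C$. Let $\sum_ls_la_lb_l^\top$ be its singular value decomposition, with the $s_l$ decreasing. Take

$$f_{il}=s_l\,a_l^\top\hat\Sigma_i^{-1/2}e_i,\qquad g_{il}=b_l^\top\hat\Sigma'^{-1/2}e'.$$

The vectors $\hat\Sigma_i^{-1/2}e_i$ and $\hat\Sigma'^{-1/2}e'$ have second-moment matrices at most $I$ under $Q$. The claims follow from $\sum_ls_l^2\le C$ and $\sum_{l>r}s_l^2\le C/r$. Finally, rescale $\delta$ by a constant. ∎

**Ladders.** Taking all products of dictionary functions would raise the dictionary size to the power $b$ at every window. We avoid this by keeping dictionaries at many accuracies.

Let $\eta=2^{-k_0}/\beta$, where $k_0$ is a sufficiently large constant. The constants $C$ do not depend on $\eta$, and we write $C_\eta$ for those that do. Define

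$$\tau_k=\eta\,2^{-k}\omega_k,\qquad \omega_k=\begin{cases}1&k\le0,\\(k+1)^{-2}&k\ge0.\end{cases}$$

Then $\tau_k/8\le\tau_{k+1}\le\tau_k/2$. For $\ell\in\{0,1,\dots\}^b$, write $|\ell|=\sum_i\ell_i$. Some coordinate of $\ell$ is at least $|\ell|/b$, and $\sum_{k\ge0}\omega_k<2$. It follows that

$$\sum_{|\ell|=m}\ \prod_i\omega_{\ell_i}\le C\omega_m. \tag{7}$$

**Definition 3.** A *ladder of height $K$* for $v$ consists of dictionaries $\mathcal L^k$ of error at most $\tau_k$, for $-k_0\le k\le K$. For $k\le0$, the dictionary consists of the indicators of a partition $\mathcal P^k$ with at most $M_k$ cells. For $k\ge1$, it has at most $p^k\omega_k$ functions.

The constants $M_k$ and $p$ are fixed in the next proof. They are the same at every node.

**Lemma 4.** *Let $\kappa=\lceil2\log_2(1/\eta)\rceil$ and $K\ge\kappa$. From ladders of height $K$ for $v_1,\dots,v_b$, we can construct a ladder of height $K-\kappa$ for $v$. The construction succeeds with probability at least $1-\delta$ and uses $\mathrm{poly}(p^K,1/\delta)$ operations and dictionary evaluations.*

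*Proof.* The trivial partition serves as $\mathcal P^{-k_0}$, since $\tau_{-k_0}=1/\beta$. If $b=0$, the indicators of $x_0$ have error zero and serve at all other levels. So let $b\ge1$.

Apply Lemma 3 to the dictionaries $\mathcal L_i^K$, with $\tau=\tau_K\le\eta^3$. Throughout, $N$ stands for $N^h$ with $h$ arbitrary.

*Step 1: cells that capture the dependence.* Let $r=\lceil\eta^{-6}\rceil$. Cut the ball of radius $\eta^{-3}$ in $\mathbb R^r$ into $C_\eta$ pieces of diameter at most $\eta^3$. Let the partition $\mathcal F_i$ classify $x_i$ by the piece containing $(f_{i1}(x_i),\dots,f_{ir}(x_i))$, with one extra cell for the outside of the ball. The extra cell has probability at most $C\eta^6$.

Approximate $D$ by zero on the extra cell. On any other cell, approximate it by $\sum_{l\le r}c_lg_{il}$, where $c$ is a point of the corresponding piece. By Lemma 3, the error is at most $C\eta^3$. Consequently,

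$$\|D-E_iD\|\le C\eta^3 \tag{8}$$

whenever $E_i$ averages coordinate $i$ over the cells of $\mathcal F_i$ or of a finer partition.

*Step 2: the coarse levels.* Let $-k_0\le k<0$. Define $\mathcal P^{k+1}$ to record $x_0$ and, for each $i$, the cell of $x_i$ in the common refinement $\mathcal P_i^k\vee\mathcal F_i$. It has at most $C(C_\eta M_k)^b$ cells. Taking the largest possible $b$ and starting from $M_{-k_0}=1$, this defines the constants $M_k$.

Let $\Pi_i$ average over the cells of $\mathcal P_i^k\vee\mathcal F_i$. Put $R_i=I-\Pi_i$, $\Pi=\Pi_1\cdots\Pi_b$ and $\bar D=\Pi D$. By (8), $\|D-\bar D\|\le C\eta^3$.

Since $\bar D$ is constant on the cells of $\mathcal P^{k+1}$, the $\Pi_i$ are commuting orthogonal projections in $L^2(Q/\bar D)$. This gives the Efron–Stein inequality

$$\mathbb E_Q\frac{(N-\Pi N)^2}{\bar D}\le\sum_i\mathbb E_Q\frac{(R_iN)^2}{\bar D}.$$

The functions $N,\Pi N,R_iN,D,\bar D,1/D,1/\bar D$ are all bounded by $C$. Exchanging $D$ and $\bar D$ in these expectations therefore costs at most $C\eta^3$. By Lemma 2 and (8),

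$$\Big\|\frac ND-\frac{\Pi N}{\bar D}\Big\|_P^2\le\sum_i\big\|(R_iN)/D\big\|_P^2+C\eta^3\le\lambda\tau_k^2+C\eta^3\le\tau_{k+1}^2.$$

The last inequality holds for small $\eta$, because $\tau_{k+1}=\tau_k/2\ge\eta$. Thus $\mathcal P^{k+1}$ has the required error.

*Step 3: a normalizer.* Let $D_{-i}(x_{-i})$ be given by (2) with factor $i$ omitted. Then $\beta D_{-i}\le D\le D_{-i}/\beta$. Lemma 3, applied without $X_i$, gives $\tilde D_{-i}$ with $\|\tilde D_{-i}-D_{-i}\|\le C\tau$. Put

$$\hat D=\max\{\tilde D,\ \beta\tilde D_{-1},\dots,\beta\tilde D_{-b},\ \beta^b\}.$$

The same maximum taken over the exact functions equals $D$. Hence $\|\hat D-D\|\le C\tau$.

*Step 4: the fine levels and their size.* For $0\le k\le K-\kappa$, let $\mathcal E_i^k$ consist of

- the indicators of $\mathcal P_i^0\vee\mathcal F_i$,
- the functions in $\mathcal L_i^1,\dots,\mathcal L_i^k$, and
- the functions $f_{il}$ with $l\le\lceil\tau_k^{-6}\rceil$.

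These lists increase with $k$, and $\mathcal E_i^k$ has error at most $\tau_k$. Define

$$\mathcal L^{k+1}=\Big\{\frac{\mathbf 1[x_0=a]\,\prod_iF_i(x_i)}{\hat D(x)}\ :\ a\text{ a value of }X_0,\ \ F_i\in\mathcal E_i^{\ell_i},\ \ |\ell|=k\Big\}.$$

For $p\ge128$ we have $|\mathcal E_i^k|\le C_\eta p^k\omega_k$, with $C_\eta$ independent of $p$. By (7), $|\mathcal L^{k+1}|\le C_\eta p^k\omega_k$ as well. This is at most $p^{k+1}\omega_{k+1}$ once $p\ge4C_\eta$, which fixes $p$.

It remains to show that $\mathcal L^{k+1}$ has error at most $\tau_k/8$. Let $\Pi_i^l$ project onto the span of $\mathcal E_i^l$. Put $R_i=I-\Pi_i^k$ and $\Pi=\Pi_1^k\cdots\Pi_b^k$. Note that $\tau\le\eta\tau_k$ and $\tau_k\le\eta$.

*Step 5: the missing parts are damped.* Lemma 3 gives $\|R_i\tilde D\|\le C\tau_k^3$, and hence $\|R_iA_1\cdots A_bD\|\le C\tau_k^3$.

Apply $R_iR_j$ to the $l$th term of (6), and use (3). Coordinate $l$ contributes a factor of at most $2\tau$. At least one of $i,j$ differs from $l$, and it contributes at most $\tau_k+2\tau$. It follows that

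$$\|R_iD\|\le C(\tau_k^3+\tau)\le C\eta\tau_k,\qquad\|R_iR_jD\|\le C(\tau_k^3+\tau\tau_k)\le C\eta\tau_k^2.$$

Lemma 2 now gives $\sum_i\|(R_iN)/D\|_P^2\le(\lambda+C\eta)\tau_k^2$.

We next replace $D$ with $\hat D$. Wherever $\tilde D_{-i}\ge D_{-i}/2$, we have $\hat D\ge\beta^2D/2$. The complementary event depends only on $x_{-i}$ and has $Q$-probability at most $C\tau^2$. Moreover, (2) gives $\|(R_iN)(\cdot,x_{-i})\|\le C\tau_k$ for every $x_{-i}$. Therefore

$$\sum_i\big\|(R_iN)/\hat D\big\|_P^2\le(4\beta^{-4}\lambda+C\eta)\tau_k^2\le\Big(\frac1{256}+C\eta\Big)\tau_k^2. \tag{9}$$

*Step 6: the missing parts are nearly orthogonal.* Let $i\ne j$. Put $W=D/\hat D^2\le C$, and let $E_i$ average over the cells of $\mathcal P_i^0\vee\mathcal F_i$. By Step 3, by (8) and by the error of $\mathcal P_i^0$,

$$\|W-1/(E_iD)\|\le C\eta,\qquad\sup_{h'}\|\phi_i^{h'}-E_i\phi_i^{h'}\|\le\eta. \tag{10}$$

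Expand both copies of $N$ in $\mathbb E_Q[W\,(R_iN)(R_jN)]$ using (2). The result is an average, over $x_0$ and two tuples of states $(h_l),(h'_l)$, of terms

$$\mathbb E_{x_1,\dots,x_b}\Big[(R_i\phi_i^{h_i})(x_i)\cdot(R_j\phi_j^{h'_j})(x_j)\cdot W(x)\,\phi_i^{h'_i}(x_i)\cdot J(x_{-i})\Big],$$

where $|J|\le C$ and the coordinates are independent.

Replace $W\phi_i^{h_i'}$ with $(E_i\phi_i^{h'_i})/(E_iD)$. As a function of $x_i$, the replacement is constant on cells, so it lies in the span of $\mathcal E_i^k$. It is therefore orthogonal to $R_i\phi_i^{h_i}$, and the term becomes zero. The product of the first two factors has norm at most $\tau_k^2$. By Cauchy–Schwarz and (10), the replacement changes the average by at most $C\eta\tau_k^2$.

Each cross term is thus at most $C\eta\tau_k^2$ in absolute value. With (9), and for small $\eta$, we obtain

$$\Big\|\frac{\sum_iR_iN}{\hat D}\Big\|_P\le\frac{\tau_k}{10}. \tag{11}$$

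*Step 7: discarding products.* Expanding $\Pi=\prod_i(I-R_i)$ and using (3) gives

$$\Big\|N-\Pi N-\sum_iR_iN\Big\|\le C\tau_k^2\le C\eta\tau_k. \tag{12}$$

Put $\Lambda_i^0=\Pi_i^0$ and $\Lambda_i^l=\Pi_i^l-\Pi_i^{l-1}$ for $l\ge1$. Then $\Pi N$ is the sum of the terms $\Lambda_1^{\ell_1}\cdots\Lambda_b^{\ell_b}N$ over $\ell\in\{0,\dots,k\}^b$. Let $N'$ be the sum of the terms with $|\ell|\le k$. The function $N'/\hat D$ lies in the span of $\mathcal L^{k+1}$.

For $l\ge1$ and every $h'$, we have $\|\Lambda_i^l\phi_i^{h'}\|\le\tau_{l-1}\le8\eta2^{-l}\omega_l$. Every discarded $\ell$ has at least two nonzero coordinates, since no single coordinate exceeds $k$. By (3) and (7),

$$\|\Pi N-N'\|\le C\eta^2\sum_{m>k}2^{-m}\omega_m\le C\eta\tau_k. \tag{13}$$

Finally, $\|N/D-N/\hat D\|_P\le C\tau\le C\eta\tau_k$ by Step 3. Combining this with (11)–(13) gives

$$\big\|\phi_v^h-N'/\hat D\big\|_P\le\frac{\tau_k}{10}+C\eta\tau_k\le\frac{\tau_k}8\le\tau_{k+1}$$

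for small $\eta$. The constants were chosen in the order $L,\eta,M_k,p$, and none depends on $K$ or on the node. ∎

*Proof of Theorem 1.* Build ladders bottom-up at the nodes of depth $1,L+1,2L+1,\dots$. A node with $b=0$ has a ladder of any height, and each application of Lemma 4 loses $\kappa$ levels. The tree has depth $O(\log(n/\epsilon))$. An initial height $K=O(\log(n/\epsilon))$ therefore leaves every child of the root with a dictionary of error $\tau\le\epsilon/C$, for any desired constant $C$.

All dictionaries have size at most $p^K=\mathrm{poly}(n/\epsilon)$. The values of a ladder are computed in polynomial time from the values of the ladders below it, so a single bottom-up pass evaluates them all. We divide $\delta$ among the $O(n)$ calls to Lemma 3.

At the root, let $X_0$ consist of $Y$ and the variables of $\mathbf Z$ in the root bag. Let $X_1,\dots,X_b$ be the observations in the subtrees of its children. Formula (2) for $D$ still holds, so Lemma 3 gives $\tilde D$. Estimate the law of $X_0$ by a positive $\hat P_0$ to within $\tau$. The measure

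$$\tilde P(x)=\hat P_0(x_0)\,\max\{\tilde D(x),\beta^b\}\prod_{i\ge1}\Pr(x_i)$$

satisfies $\|\tilde P-P\|_1\le C\tau$. Output its conditional law for $Y$, in which the unknown factors $\Pr(x_i)$ cancel.

Positive vectors $a,a'$ satisfy $\|a\|_1\,\mathrm{TV}(a/\|a\|_1,\,a'/\|a'\|_1)\le\|a-a'\|_1$. Summing this over $\mathbf z$ bounds the expected error by $C\tau\le\epsilon/2$. The reduction of depth accounts for the other $\epsilon/2$. ∎

## 7 From Conditionals to Circuit Parameters

We now search for parameters by dynamic programming over a net of partial solutions, an idea used for matrix product states in [23]. Deciding whether two partial solutions are interchangeable requires conditional samples. Theorem 1 lets us simulate them.

*Proof of Theorem 2.* Let $\zeta=\epsilon^2/(Cn)$, and let $\mathrm{LL}(\theta)=\mathbb E\log\Pr_\theta(\mathbf V)$ be the expected log-likelihood. For each table row and each confounder distribution, fix a grid of $\mathrm{poly}(1/\zeta)$ admissible rows. Choose it so that every admissible row $r$ has a grid row $r'\ge(1-\zeta)r$, entrywise. Some grid model then has $\mathrm{LL}$ within $2n\zeta$ of the true model.

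Root the tree of Section 4, without reducing its depth. Assign each table and each confounder distribution to the lowest bag meeting its family. A *partial solution* at $v$ chooses grid parameters for everything assigned to the subtree of $v$.

For a non-root $v$, let $X$ and $X'$ be the endogenous variables inside and outside its subtree. Multiplying the chosen parameters and summing over the confounders in the subtree gives a vector $q(x)$, indexed by the at most $C$ values of $H_v^+$. Its entries lie in $[\alpha^n,1]$, and the ratio of any two is at least $\beta$. Every completion of the partial solution has

$$\Pr\nolimits_\theta(x,x')=\langle a(x'),q(x)\rangle,$$

where the vector $a(x')\ge0$ depends only on the remaining parameters. Replacing $q$ with $q'$ therefore changes $\mathrm{LL}$ by at most

$$\rho(q,q')=\mathbb E_{X'}\max_a\Big|\,\mathbb E\big[\log\langle a,q(X)\rangle-\log\langle a,q'(X)\rangle\ \big|\ X'\big]\Big|,$$

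where $a$ ranges over probability vectors.

The logarithms are bounded by $Cn$ and are $C$-Lipschitz in $a$. Learn a sampler by Corollary 1(a), with accuracy $\zeta/(Cn)$ and with $X'$ first in the order. Sampling from it and using a grid for $a$ then estimates $\rho$ to within $\zeta$. The time is polynomial in $n/\zeta$ and in the logarithm of the inverse failure probability. Once the at most $n$ samplers are learned, no further data are used.

We next bound the number of essentially different partial solutions. Let $\bar q(x)$ be the largest entry of $q(x)$, and let $y(x)=\mathbf 1-q(x)/\bar q(x)$. The entries of $y$ lie in $[0,1-\beta]$, and

$$\log\langle a,q\rangle=\log\bar q-\sum_{j\ge1}\frac{\langle a,y\rangle^j}{j}.$$

Truncating the series at $m=O(\log(1/\zeta))$ terms costs at most $\zeta$. The truncation is a polynomial in $y$ whose coefficients have absolute sum at most $m$.

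Consider $\log\bar q(X)$ and all monomials in $y(X)$ of degree at most $m$. The *type* of $q$ lists their true conditional expectations given each value of $H_v^+$, rounded down to multiples of $\zeta/m$. There are $\exp(\log^{O(1)}(n/\zeta))$ types. Conditioning on $X'$ mixes these expectations, so partial solutions of the same type have $\rho\le4\zeta$. The algorithm never needs to compute a type.

Proceed bottom-up. At each node, combine the solutions retained at its children with all choices of its own parameters. At a non-root node, scan these candidates and discard any whose estimated distance to a retained one is at most $5\zeta$. The retained solutions have distinct types, which bounds the running time. Every discarded solution is within $6\zeta$ of a retained one.

Start from the good grid model and, bottom-up, replace each discarded partial solution with its retained representative. This produces a candidate at the root and loses at most $6n\zeta$ in $\mathrm{LL}$. Output the root candidate with the largest $\mathrm{LL}$, estimated to within $\zeta$ from a learned sampler. The Kullback–Leibler divergence of $\Pr(\mathbf V)$ from its distribution is at most $10n\zeta$. Pinsker's inequality completes the proof. ∎

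## 8 Conclusion

Tractable inference does not by itself give tractable causal estimation, under the noisy parity assumption. On graphs of bounded degree and treewidth, any constant amount of noise in the mechanisms gives polynomial-time learning of conditionals and of the classical causal effects, with arbitrary confounders.

The results have three limits. The exponent in Theorem 1 is very large, so the algorithm settles a complexity question rather than competing with EM in practice. Finding circuit parameters takes quasi-polynomial time, and we do not know whether polynomial time is possible. Finally, our bounds use ordinary treewidth, and do not cover the high-degree graphs on which [1] exhibits the advantage of causal treewidth.
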